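# Analysis of the Kappa Agreements That Stabilized Models Can Have

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning is often stopped when recently trained models have high Cohen's Kappa agreement on an unlabeled stop set. This paper asks which matrices of pairwise Kappa agreements such models can have. For F-measure, the corresponding question is a linear program. For Kappa, with all agreements above a threshold $T$, the analysis has three findings:

1. When the number of models is at most about $\frac{1}{2(1-T)}$, every Kappa matrix is within $O((1-T)^3)$ of a matrix of pairwise F-measures. The exponent 3 is optimal.
2. Nevertheless, for every $T<1$, a Kappa matrix can force the models' rates of positive predictions to solve any prescribed bounded system of polynomial equations.
3. Deciding whether a matrix arises from some population is therefore complete for the existential theory of the reals. Deciding whether it arises from some finite stop set is equivalent to Hilbert's tenth problem over the rationals.

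Given the recently announced Diophantine definition of the integers in the rationals, the stop set question is undecidable. This holds even for a fixed number of models that all agree with Kappa above 0.99.

## 1 Introduction

*Active learning* (AL) saves annotation effort only if it is stopped at a suitable time. The *stabilizing predictions* (SP) method applies each newly trained model to an unlabeled *stop set* and halts when Cohen's Kappa (Cohen, 1960) between recent models is high (Bloodgood and Vijay-Shanker, 2009). A later variant uses the F-measure between the models instead (Altschuler and Bloodgood, 2019).

Bloodgood and Grothendieck (2013) proved that Kappa above $T$ limits the difference in performance between two models to $4(1-T)/T$. Their argument makes two substitutions. It replaces Kappa between the models by F-measure between the models, and it passes from counts on the stop set to probabilities in the population.

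A theorem of this kind says that certain combinations of agreement values cannot occur. We ask which combinations *can* occur. Given a proposed Kappa for each pair among $m$ models, is there a stop set that produces these values? Does the answer change under either substitution?

The closest work on Kappa treats restricted settings. Bocci and Rapallo (2018) explore the three Kappas of three raters within particular statistical models, and Sahu and Demirtas (2024) simulate data with a specified Kappa matrix and given marginals. With known marginals the question is membership in the correlation polytope, which is NP-complete (Pitowsky, 1991). Recognizing tail-dependence matrices is also NP-complete (Janßen et al., 2022). Fazekas and Kovács (2023) give consistency tests for reported performance scores.

The closest hardness result is that of Ibeling et al. (2023). They show that additive reasoning about probabilities is NP-complete, whereas reasoning that involves products can force irrational probabilities and is complete for $\exists\mathbb R$.[^1] Their formulas may mention arbitrary Boolean combinations of events and may leave other quantities free. A Kappa matrix has neither freedom. It gives one number for every pair, and in the SP setting all these numbers are close to 1.

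The current paper shows that such matrices still encode arbitrary bounded polynomial systems, in the spirit of the universality theorem of Mnëv (1988). To our knowledge this has not been shown for any agreement statistic. We also show that for windows of the size SP uses, Kappa and F-measure obey the same constraints up to about $10^{-6}$. Both results apply equally to agreement among human annotators (Artstein and Poesio, 2008).

Section 2 defines the matrices, Section 3 analyzes them, and Section 4 concludes.

## 2 Agreement Matrices of Successively Learned Models

Models $M_1,\dots,M_m$ give an example the labels $\sigma_1,\dots,\sigma_m\in\{+1,-1\}$. A *population* is a probability distribution on $\{+1,-1\}^m$. A *stop set* is a finite list of label vectors, used with its relative frequencies. Stop sets thus correspond to populations with rational probabilities.

Write
$$p_i=P(\sigma_i=+1),\qquad x_i=E\sigma_i=2p_i-1,\qquad D_{ij}=P(\sigma_i\ne\sigma_j).$$
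We call $x_i$ the *bias* of $M_i$. The disagreement expected by chance is
$$e_{ij}=p_i+p_j-2p_ip_j=\tfrac12(1-x_ix_j).$$
The *Kappa matrix* and the *F matrix* are
$$K_{ij}=1-\frac{D_{ij}}{e_{ij}}=\frac{\operatorname{Cov}(\sigma_i,\sigma_j)}{1-x_ix_j},\qquad F_{ij}=1-\frac{D_{ij}}{p_i+p_j}.\tag{1}$$
For F matrices we require $p_i>0$. For Kappa matrices we require $0<p_i<1$, which loses nothing here because a constant model never has positive Kappa.

Throughout, $T\in(0,1)$ is rational. A symmetric matrix with unit diagonal is *$T$-stable* if all its other entries lie in $(T,1)$. By default SP uses $T=0.99$ and three consecutive agreements, so its window contains four models.

Requiring the models to come from AL would not restrict the matrices. Give each stop set example the features $(\sigma_1,\sigma_2-\sigma_1,\dots,\sigma_m-\sigma_{m-1})$. Add to the pool the signed coordinate vectors $\pm\mathbf b_1,\dots,\pm\mathbf b_m$, labeled by their signs. The hard-margin support vector machine trained on the first $t$ pairs has weight vector $\mathbf b_1+\dots+\mathbf b_t$ and zero intercept, so it predicts $\sigma_t$. The next pair lies on its hyperplane and is a valid closest-to-hyperplane query.

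## 3 Analysis

Section 3.1 compares Kappa matrices with F matrices. Section 3.2 shows how a Kappa matrix can force two biases to be equal, and Section 3.3 shows how it can force polynomial equations. Section 3.4 draws the consequences for populations and stop sets.

### 3.1 Relationship between Kappa matrices and F matrices

We begin with F-measure, where the standard linear programming argument (Fagin et al., 1990; Pitowsky, 1991) applies.

**Lemma 3.1.** *If a rational matrix is the F matrix of a population, then it is the F matrix of a stop set whose size has polynomially many digits. Recognizing F matrices is in NP.*

**Proof.** Put an unknown nonnegative weight on each label vector. F-measure is unchanged when the weights are rescaled, so the conditions are $D_{ij}=(1-F_{ij})(p_i+p_j)$ and $p_i\ge1$. These are linear in the weights. A basic feasible solution has at most $m+\binom m2$ nonzero weights, each of polynomial bit length by Cramer's rule. It is a certificate, and clearing its denominators gives the stop set. ∎

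Every F matrix is a limit of Kappa matrices, as Hripcsak and Rothschild (2005) observed for pairs. Indeed, mixing a population, at weight $\lambda$, with examples that all models label negative gives $1-K_{ij}=D_{ij}/(p_i+p_j-2\lambda p_ip_j)$. This tends to $1-F_{ij}$ as $\lambda\to0$.

In the other direction, Bloodgood and Grothendieck (2013) prove that $F_{ij}\ge K_{ij}$ when $K_{ij}\ge0$. The gap can be of first order, since it equals $(1-K_{ij})/2$ when both biases are zero. Changing the population reduces it to third order.

**Theorem 3.2.** *Suppose $T>2/3$ and $(m-1)(1-T)\le T/2$. Let $K$ be an $m\times m$ Kappa matrix with all entries at least $T$. Then there is an F matrix $F$ such that, for all $i,j$,*
$$|K_{ij}-F_{ij}|\le\frac{(1-T)^3}{T(3T-2)}.$$

**Proof.** Let $\delta=1-T$ and $v=p_1(1-p_1)\le1/4$. We have $|e_{1j}-2v|=|1-2p_1|\,|p_j-p_1|\le D_{1j}$. Hence $D_{1j}\le\delta e_{1j}\le\delta(2v+D_{1j})$, which gives
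$$|p_j-p_1|\le D_{1j}\le 2v\delta/T.\tag{2}$$

Form a new population by negating all $m$ labels of an example with probability $p_1$. The $D_{ij}$ are unchanged, and $M_i$ is now positive with probability $e_{1i}$. By (2), all models are positive together with probability at least $2v-\sum_{j>1}D_{1j}\ge v$. Move mass $v$ from the all-positive vector to the all-negative vector. The $D_{ij}$ are again unchanged, and $M_i$ is positive with probability
$$e_{1i}-v\ \ge\ v-2v\delta/T=v(3T-2)/T>0.$$

The resulting F matrix has $1-F_{ij}=D_{ij}/e'_{ij}$, where
$$e'_{ij}=e_{1i}+e_{1j}-2v=e_{ij}+2(p_i-p_1)(p_j-p_1).$$
Therefore
$$|K_{ij}-F_{ij}|=\frac{D_{ij}}{e_{ij}}\cdot\frac{|e'_{ij}-e_{ij}|}{e'_{ij}}\le\delta\cdot\frac{8v^2\delta^2/T^2}{2v(3T-2)/T}\le\frac{\delta^3}{T(3T-2)}.\qquad∎$$

At $T=0.99$ the Theorem covers up to 50 models, with error below $1.05\times10^{-6}$. A proposed Kappa matrix can thus be tested by the linear program of Lemma 3.1, with each entry relaxed by this tolerance. If the program is infeasible, the matrix is impossible. If it is feasible, the matrix is that close to a Kappa matrix. For the default SP window the program has 16 unknowns.

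The exponent cannot be improved.

**Theorem 3.3.** *For every $T$ there is a $T$-stable $6\times6$ Kappa matrix that differs from every F matrix by more than $(1-T)^3/81$ in some entry.*

**Proof.** Let $\eta=(1-T)/6$. Take disjoint events $X,Y,Z$ of probability $\eta$ each. Split the remaining probability equally between unanimous positives and unanimous negatives. Within $X\cup Y\cup Z$, let the six models, in cyclic order, be positive on
$$X,\quad X\cup Y,\quad Y,\quad Y\cup Z,\quad Z,\quad Z\cup X.$$
The biases alternate between $-\eta$ and $\eta$. At cyclic distances 1, 2 and 3, the values of $1-K_{ij}$ are
$$\frac{2\eta}{1+\eta^2},\qquad\frac{4\eta}{1-\eta^2},\qquad\frac{6\eta}{1+\eta^2}.$$
All are below $6\eta$, so $K$ is $T$-stable. The second exceeds twice the first by more than $8\eta^3$.

Now take any population and let $M_i$ have the smallest $p_i$. Since $D_{i-1,i+1}\le D_{i-1,i}+D_{i,i+1}$, comparing denominators gives
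$$1-F_{i-1,i+1}\le(1-F_{i-1,i})+(1-F_{i,i+1}).$$
One of these three entries must therefore differ from that of $K$ by more than $8\eta^3/3=(1-T)^3/81$. ∎

The rest of the analysis concerns exact values, where the two measures behave very differently.

### 3.2 Forcing two models to have the same bias

**Lemma 3.4.** *Every Kappa matrix is positive semidefinite. If $c^\top Kc=0$, then for each real $\xi$ the sum $\sum_{i:\,x_i=\xi}c_i\sigma_i$ is almost surely constant.*

**Proof.** Expanding $1/(1-x_ix_j)$ in (1) as a geometric series gives
$$c^\top Kc=\sum_{k\ge0}\operatorname{Var}\Big(\sum_ic_ix_i^k\sigma_i\Big).$$
If this is zero, then $\sum_ic_iq(x_i)\sigma_i$ is constant for every polynomial $q$. Choose $q$ to be 1 at $\xi$ and 0 at all other biases. ∎

Given a $T$-stable matrix and two models $i\ne j$, we *tie* them by appending two models $i',j'$ with
$$K_{i'j'}=K_{ij},\qquad K_{i'l}=K_{j'l}=\tfrac12(K_{il}+K_{jl})\quad\text{for every old model }l.$$
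The enlarged matrix is again $T$-stable.

**Lemma 3.5.** *Every population with the enlarged Kappa matrix has $x_i=x_j=x_{i'}=x_{j'}$. Conversely, every population or stop set with the original Kappa matrix and with $x_i=x_j$ extends to one with the enlarged matrix.*

**Proof.** Let $c$ be $(1,1,-1,-1)$ on $(i,j,i',j')$ and zero elsewhere. Then
$$c^\top Kc=4+4K_{ij}-8\cdot\tfrac12(1+K_{ij})=0.$$
Group the four models by bias and apply Lemma 3.4. A group of size one would be a constant model. A group of size two would have Kappa $\pm1$. Both are excluded, so there is only one group.

For the converse, let $(\sigma_{i'},\sigma_{j'})$ be $(\sigma_i,\sigma_j)$ or $(\sigma_j,\sigma_i)$ according to an independent fair coin. For a stop set, use two copies of each example. Both new models have bias $x_i$, and $D_{i'j'}=D_{ij}$. The covariance of either with $\sigma_l$ is the average of the covariances of $\sigma_i$ and $\sigma_j$ with $\sigma_l$. Equation (1) now gives the stated entries. ∎

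### 3.3 Forcing the biases to satisfy polynomial equations

By (1), a linear inequality among the $D_{ij}$ becomes a quadratic inequality among the biases once $K$ is fixed. We need one that contains products of both signs, and that can hold with equality without imposing any other equation. We use a switched form of the bicycle odd wheel inequality of Barahona and Mahjoub (1986), which is a facet of the cut polytope. The properties we need are proved below.

A *wheel* is a group of 15 models: two hubs with labels $\alpha,\beta$, and rim models with labels $\rho_1,\dots,\rho_{13}$, indexed cyclically. Put $s_8=s_{10}=-1$ and $s_i=1$ otherwise. With brackets denoting indicators, define
$$h=[\alpha\ne\beta],\qquad z_i=[s_i\rho_i\ne\alpha],\qquad Q=\sum_iz_iz_{i+1}-h\sum_iz_i+6h.$$

**Lemma 3.6.** *For all labels, $Q\ge0$ and*
$$2Q=\sum_is_i\big([\rho_i\ne\alpha]+[\rho_i\ne\beta]\big)-\sum_is_is_{i+1}[\rho_i\ne\rho_{i+1}]-[\alpha\ne\beta].\tag{3}$$

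**Proof.** Nonnegativity is clear for $h=0$. For $h=1$ we have $Q=6-\sum_iz_i(1-z_{i+1})$, and a cycle of length 13 has at most six changes from 1 to 0.

Using $2ab=a+b-[a\ne b]$ for $a,b\in\{0,1\}$, we obtain
$$2Q=\sum_iz_i+\sum_i[z_i\ne h]-\sum_i[z_i\ne z_{i+1}]-h.$$
Negating one label replaces a disagreement indicator by one minus that indicator, so (3) holds up to an additive constant. When all labels agree, $h=0$ and only $z_8$ and $z_{10}$ equal 1. Both sides are then zero, so the constant is zero. ∎

Write (3) as $2Q=\sum_{i<j}w_{ij}[\sigma_i\ne\sigma_j]$, summing over the models of the wheel. Taking expectations shows that every population satisfies
$$\sum_{i<j}w_{ij}(1-K_{ij})(1-x_ix_j)\ge0.\tag{4}$$

Next we define a *reference distribution* on a wheel. The label $\alpha$ is a fair coin. Independently, $(h,z)$ is drawn according to Table 1, uniformly within each row. Every outcome has $Q=0$.

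| $h$ | $z$ | Probability |
|---|---|---|
| 0 | all zeros | 5/16 |
| 0 | exactly one 1 | 1/8 |
| 0 | exactly two 1s, not adjacent | 1/16 |
| 1 | $z_i=z_{i+1}$ for exactly one $i$ | 1/2 |

*Table 1: The reference distribution.*

The distribution of $(h,z)$ is invariant under rotation, and the last row is invariant under complementing $z$. Hence
$$P(z_i=1)=P(z_i\ne h)=\tfrac1{13}\big(\tfrac18+\tfrac2{16}\big)+\tfrac14=\tfrac7{26},$$
$$P(z_i\ne z_{i+1})=\tfrac1{13}\big(\tfrac28+\tfrac4{16}+\tfrac{12}2\big)=\tfrac12.$$
Table 2 lists the resulting disagreement probabilities $d_{ij}$.

| Pair | Number of pairs | $w_{ij}$ | $d_{ij}$ |
|---|---|---|---|
| the two hubs | 1 | $-1$ | 1/2 |
| a hub and $\rho_8$ or $\rho_{10}$ | 4 | $-1$ | 19/26 |
| a hub and another rim model | 22 | $+1$ | 7/26 |
| $\rho_i,\rho_{i+1}$ for $i=7,8,9,10$ | 4 | $+1$ | 1/2 |
| other adjacent rim models | 9 | $-1$ | 1/2 |

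*Table 2: The pairs with $w_{ij}\ne0$ and their reference disagreements.*

The sum of $w_{ij}d_{ij}$ over all pairs is 0. Over the pairs containing $\rho_8$ it is $-6/13$, and over the pairs containing $\rho_9$ it is $20/13$.

**Lemma 3.7.** *Let $\nu$ be the product of the reference distributions on several disjoint wheels. A multilinear polynomial of degree at most two in the labels that vanishes on the support of $\nu$ is a linear combination of the wheels' polynomials $Q$.*

**Proof.** First consider one wheel and a polynomial $P$ without linear terms. We have $\alpha\beta=1-2h$, $\alpha\rho_i=s_i(1-2z_i)$, and $\sigma_i\sigma_j=(\alpha\sigma_i)(\alpha\sigma_j)$. So $P$ is a multilinear polynomial of degree at most two in $(h,z)$. Vanishing on the first three rows of Table 1 gives
$$P=\sum_ic_iz_iz_{i+1}+h\Big(c+\sum_il_iz_i\Big).$$
Take the vector in the last row with $z_i=z_{i+1}=1$. Changing either of these two coordinates to 0 gives another vector in that row. Therefore $c_i+l_i=0=c_i+l_{i+1}$ for every $i$. All the $c_i$ and all the $-l_i$ are thus equal, and $P-c_1Q$ is a multiple of $h$. It vanishes on the last row, so $P=c_1Q$.

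If a linear form in one wheel vanishes on the support, multiply it by $\alpha$. The product is affine in $(h,z)$ and is a multiple of $Q$, so it is zero.

Now take several wheels. Negating all labels in one wheel preserves the support. We may therefore split the polynomial according to its parity in each wheel, and each part vanishes on the support separately. There are three kinds of parts.

- A part that is odd in exactly one wheel is a linear form in that wheel, so it is zero.
- A part that is odd in two wheels is bilinear. Applying the statement about linear forms to each argument in turn shows that it is zero.
- The part that is even in every wheel is a sum of single-wheel polynomials. The support is a product, so each summand is constant on its wheel's support. Each is therefore a constant plus a multiple of that wheel's $Q$, and the constants sum to zero. ∎

A *normal system* has variables $u_0,\dots,u_r$, where $u_0=0$ and $u_1=1$, and equations
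$$u_{j_1}u_{j_2}+u_{j_3}u_{j_4}-u_{j_5}u_{j_6}-u_{j_7}u_{j_8}=\gamma\tag{5}$$
with rational constants $\gamma\in[-1,1]$. Shorter equations are padded with $u_0u_0$. We require that every variable occurs and that $u_1u_1=1$ is one of the equations.

Any system of integer polynomial equations can be made normal by giving each intermediate sum, difference and product its own variable. For example, $u_k=u_i+u_j$ becomes $u_iu_1+u_ju_1-u_ku_1=0$. The new variables are integer polynomials in the old ones. Real solutions therefore correspond, as do rational solutions, and a bound on the old variables yields a bound on the new ones.

We can now prove the main result.

**Theorem 3.8.** *Suppose we are given $T$, a normal system with $L$ equations, and an integer $R\ge1$ such that every real solution has all $|u_j|\le R$. In polynomial time one can compute a rational $T$-stable $m\times m$ matrix $K$ with $m<90(L+1)$, a rational $\varepsilon\in(0,1)$, and a map $g$ from $\{1,\dots,m\}$ onto $\{0,\dots,r\}$, with the following properties.*

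*(a) The bias vectors of the populations with Kappa matrix $K$ are exactly the vectors $\pm\varepsilon\,(u_{g(1)},\dots,u_{g(m)})$, where $u$ is a real solution.*

*(b) The bias vectors of the stop sets with Kappa matrix $K$ are exactly those for which $u$ is rational.*

**Proof.** *Construction.* We use $2L+2$ disjoint wheels. Let $\nu$ be their product reference distribution and let $d_{ij}=\nu(\sigma_i\ne\sigma_j)$ for every pair of distinct models. By Lemma 3.7, neither $1-\sigma_i\sigma_j$ nor $1+\sigma_i\sigma_j$ vanishes on the whole support, so $0<d_{ij}<1$.

Let $\chi$ be the vector of monomials $1$, $\sigma_i$ and $\sigma_i\sigma_j$ for $i<j$. Let $G=E_\nu[\chi\chi^\top]$, with pseudoinverse $G^+$. Each entry of $G$ is a product of moments of at most four wheels, so $G$ and $G^+$ are rational and computable in polynomial time. Put
$$\Gamma=1+\sum_{a,b}|G^+_{ab}|,\qquad\theta=\frac{1-T}2,\qquad\varepsilon=\frac{\theta}{R\Gamma}.$$

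Each model receives an index $g(i)$ and each pair a number $\tilde d_{ij}$. We take $g(i)=0$ and $\tilde d_{ij}=d_{ij}$, with these exceptions.

- In the first wheel, $\rho_8$ has index 1. In the second wheel, $\rho_9$ has index 1.
- Each equation (5) has a wheel in which $\rho_1,\rho_2,\rho_4,\rho_5,\rho_7,\rho_8,\rho_{10},\rho_{11}$ have indices $j_1,\dots,j_8$. Its pair of hubs has $\tilde d=(1+\varepsilon^2\gamma)/2$.
- Each equation has a second wheel, built in the same way from the equation multiplied by $-1$.

For $i\ne j$ define
$$K_{ij}=1-2\theta\tilde d_{ij}.$$
This matrix is $T$-stable because $0<\tilde d_{ij}<1$. Finally, for each index, tie one wheel model with that index to each of the other wheel models with that index, and give the appended models the same index. There are fewer ties than the $30(L+1)$ wheel models, so $m<90(L+1)$. Each new entry is an average of at most four of the original entries.

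*Every population gives a solution.* Suppose a population has Kappa matrix $K$. By Lemma 3.5, the models of index $j$ share a bias $t_j$. By (4), every wheel satisfies
$$\sum_{i<j}w_{ij}\tilde d_{ij}(1-x_ix_j)\ge0.\tag{6}$$
By the sums following Table 2, the first two wheels give
$$\tfrac6{13}\,t_0(t_1-t_0)\ge0\qquad\text{and}\qquad-\tfrac{20}{13}\,t_0(t_1-t_0)\ge0.$$
Thus $t_0(t_1-t_0)=0$. If $t_1=t_0$, then all models in the first wheel of the equation $u_1u_1=1$ have bias $t_0$. For that wheel (6) reads $-\frac12\varepsilon^2(1-t_0^2)\ge0$, which is false. Hence $t_0=0$.

In an equation's wheel, every pair with $w_{ij}\ne0$ now contains a model of bias zero, except possibly $(\rho_1,\rho_2)$, $(\rho_4,\rho_5)$, $(\rho_7,\rho_8)$ and $(\rho_{10},\rho_{11})$. By Table 2, the left side of (6) equals
$$\tfrac12\big(t_{j_1}t_{j_2}+t_{j_3}t_{j_4}-t_{j_5}t_{j_6}-t_{j_7}t_{j_8}-\varepsilon^2\gamma\big).\tag{7}$$
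For the equation's second wheel it equals the negative of (7). So (7) is zero. In particular $t_1^2=\varepsilon^2$, and $u=t/t_1$ solves the system. For a stop set the biases are rational, so $u$ is rational.

*Every solution gives a population.* Let $u$ be a solution, and put $x_i=\varepsilon u_{g(i)}$ for the wheel models. The calculations above show that (6) holds with equality in every wheel. Define a vector $\Delta$, indexed like $\chi$, with entry 0 at the constant monomial and with
$$\Delta_i=x_i/\theta,\qquad\Delta_{ij}=2d_{ij}-2\tilde d_{ij}(1-x_ix_j).$$
We have $|\Delta_i|\le1/\Gamma$ and
$$|\Delta_{ij}|\le\varepsilon^2+2\varepsilon^2R^2\le3\theta^2/\Gamma^2\le1/\Gamma.$$

The kernel of $G$ consists of the coefficient vectors of polynomials that vanish on the support of $\nu$. By Lemma 3.7 it is spanned by those of the wheel polynomials $Q=\frac14\sum w_{ij}(1-\sigma_i\sigma_j)$. In each wheel $\sum w_{ij}\Delta_{ij}=0$, because $\sum w_{ij}d_{ij}=0$ and (6) is an equality. So $\Delta$ is orthogonal to the kernel of the symmetric matrix $G$, and $GG^+\Delta=\Delta$.

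Define
$$\nu'(\sigma)=\big(1+\chi(\sigma)^\top G^+\Delta\big)\,\nu(\sigma).$$
This is nonnegative, since $|\chi^\top G^+\Delta|\le(\Gamma-1)/\Gamma$. Its moments are $E_{\nu'}\chi=E_\nu\chi+\Delta$. Under $\nu$ all biases are zero and $E_\nu\sigma_i\sigma_j=1-2d_{ij}$. Hence $\nu'$ is a probability distribution with biases $x_i/\theta$ and disagreements $\tilde d_{ij}(1-x_ix_j)$.

Now draw from $\nu'$ with probability $\theta$, and otherwise give all models the same fair random label. The biases are $x_i$, and
$$D_{ij}=\theta\tilde d_{ij}(1-x_ix_j)=2\theta\tilde d_{ij}\,e_{ij}.$$
By (1), the wheel models have the prescribed Kappas. Lemma 3.5 supplies the appended models, and negating all labels gives the other sign. If $u$ is rational, all the probabilities are rational, so we obtain a stop set. ∎

### 3.4 Populations and finite stop sets

By Lemma 3.1, populations and stop sets have the same rational F matrices, and stop sets of singly exponential size suffice. Both statements fail for Kappa.

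**Theorem 3.9.** *Fix $T$.*

*(a) There is a rational $T$-stable matrix, on fewer than 270 models, that is the Kappa matrix of a population but of no stop set.*

*(b) For each $k$, one can compute in time polynomial in $k$ a $T$-stable matrix on $O(k)$ models that is the Kappa matrix of some stop set, but of none with fewer than $2^{2^k}$ examples.*

**Proof.** For (a), apply Theorem 3.8 to the equations $u_1u_1=1$ and $u_2u_2=1/2$.

For (b), use $u_1u_1=1$, $u_2u_1=1/2$, and $u_{j+1}u_1-u_ju_j=0$ for $2\le j\le k+1$, with $R=1$. The unique solution is rational and has $u_{k+2}=2^{-2^k}$. Some model therefore has bias $\pm\varepsilon2^{-2^k}$. On $n$ examples, a nonzero bias has absolute value at least $1/n$. ∎

Hilbert's tenth problem over $\mathbb Q$ asks whether a given integer polynomial has a rational zero.

**Theorem 3.10.** *Fix $T$, and let the input be a rational $T$-stable matrix.*

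*(a) Deciding whether it is the Kappa matrix of a population is $\exists\mathbb R$-complete.*

*(b) Deciding whether it is the Kappa matrix of a stop set is equivalent, under computable many-one reductions, to Hilbert's tenth problem over $\mathbb Q$.*

**Proof.** (a) Kappa depends only on first and second moments. By Carathéodory's theorem, $1+m+\binom m2$ label vectors suffice to reproduce them. Take these vectors and their probabilities as real unknowns, with each label $\sigma$ constrained by $\sigma^2=1$. This gives an existential formula of polynomial size.

For hardness we use a result of Abrahamsen et al. (2018). It is $\exists\mathbb R$-complete to decide whether equations of the forms $y=1$, $y+y'=y''$ and $yy'=1$ have a solution with all variables in $[1/2,2]$. Express each range condition as $(2y-1)(2-y)=b^2$ with a new variable $b$. The resulting normal system has linear size, and its solutions are bounded by an absolute constant. Apply Theorem 3.8.

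(b) A stop set exists exactly when there are $2^m$ rational probabilities that satisfy (1) with all $x_i^2\ne1$. A rational number is nonnegative exactly when it is a sum of four rational squares, and is nonzero exactly when it has an inverse. All conditions thus become equations, and the sum of their squares is a single polynomial.

Conversely, let $f(y_1,\dots,y_k)$ be an integer polynomial of degree at most $d$. Consider the polynomial system
$$\zeta^{d+1}f(y/\zeta)=0,\qquad\zeta=2-a^2,\qquad\sum_{i=1}^ky_i^2+\zeta^2+\sum_{i=1}^4b_i^2=1.\tag{8}$$
All coordinates of its real solutions lie in $[-2,2]$. In a rational solution $\zeta\ne0$, since $\sqrt2$ is irrational, and so $y/\zeta$ is a rational zero of $f$.[^2]

If $f$ has a rational zero $y^*$, choose a rational $a$ so close to $\sqrt2$ that $\zeta=2-a^2$ and $y=\zeta y^*$ satisfy $\sum y_i^2+\zeta^2\le1$. The four-square theorem supplies rational $b_i$. Hence (8) has a rational solution exactly when $f$ has a rational zero. Make (8) normal and apply Theorem 3.8. ∎

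A recent preprint proves that Hilbert's tenth problem over $\mathbb Q$ is undecidable (OpenAI, 2026). A second preprint (Bhargava and Burungale, 2026, Theorem A) proves the following stronger statement.

> **(D)** There is an integer polynomial $P(t,y_1,\dots,y_l)$ such that a rational number $t$ is an integer exactly when $P(t,\cdot)$ has a rational zero.

Our last Theorem is the only one that depends on these preprints. It shows that undecidability already occurs along a single line segment of matrices, all of which arise from populations.

**Theorem 3.11.** *Assume (D). Fix $T$ and a recursively enumerable set $H$ of positive integers. There are rational $T$-stable matrices $A$ and $B$ of the same size such that $K(c)=(1-c)A+cB$ has the following properties.*

*(a) For every rational $c\in[0,1]$, $K(c)$ is the Kappa matrix of a population.*

*(b) For every positive integer $N$, $K(1/N)$ is the Kappa matrix of a stop set exactly when $N\in H$.*

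**Proof.** The Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993) gives an integer polynomial, with parameter $N$, that has an integer zero exactly when $N\in H$. Applying (D) to each unknown and summing squares gives a polynomial $f(N,y)$ that has a rational zero exactly when $N\in H$. Multiplying $f(1/c,y)$ by a large power of $c$ gives an integer polynomial $\tilde f(c,y)$.

Form (8) for $\tilde f$, with $d$ its degree in $y$. Make the system normal, representing $c$ by a variable $u_j$ with the equation $u_ju_1=c$. Only the constant of this one equation depends on $c$, and one bound $R$ serves for all $c\in[0,1]$.

In Theorem 3.8, the number of models and $\varepsilon$ are then independent of $c$. The $\tilde d_{ij}$ are affine in $c$, and ties only take averages. So the resulting matrix $K(c)$ is affine in $c$. Put $A=K(0)$ and $B=K(1)$.

System (8) always has the real solution $a=\sqrt2$, $\zeta=0$, $y=0$, $b=(1,0,0,0)$, which proves (a). For $c=1/N$ it has a rational solution exactly when $N\in H$, which proves (b). ∎

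Take $H$ to be the halting set. Then for one fixed $m$, no algorithm recognizes the $T$-stable $m\times m$ Kappa matrices of stop sets. Moreover, no computable function of such a matrix bounds the size of its smallest stop set, since that would permit exhaustive search.

These results concern exact values. They do not impede computing Kappa on a given stop set, and they are consistent with the convergence of stop set Kappas to population Kappas. The number $m$ in Theorem 3.11 is large, and we have not determined the smallest window for which the problem is undecidable.

## 4 Conclusions

The existing analysis of SP passes from Kappa to F-measure and from stop sets to populations. This paper examined both steps for all the pairwise agreements in a window of models.

As approximations, both steps are accurate. For short windows, Kappa matrices and F matrices differ only at order $(1-T)^3$, and this order is optimal. At the default SP settings, a linear program with 16 unknowns tests a reported Kappa matrix to about six decimal places.

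For exact values, each step changes the problem, however close $T$ is to 1. Recognizing F matrices is in NP. Recognizing population Kappa matrices is $\exists\mathbb R$-complete. Recognizing stop set Kappa matrices is equivalent to Hilbert's tenth problem over the rationals and, given (D), is undecidable for a fixed number of models. A general consistency check for Kappas, whether between models or between annotators, must therefore allow a tolerance or use further information, such as the marginals or the number of examples.

[^1]: $\exists\mathbb R$ is the class of problems that reduce in polynomial time to deciding whether a system of integer polynomial equations and inequalities has a real solution. It contains NP and is conjectured to be larger.

[^2]: Using an irrational square root to keep a denominator from vanishing is a known device. See the treatment of homogeneous equations in Matiyasevich (1993).
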